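# Tight Limits on Robust Submodular Sensor Selection with Perfect Interference Graphs

Claude

*Autonomous unpublished manuscript*

***Abstract*—The MatSat algorithm of Powers, Bilmes, Krout and Atlas selects non-interfering sensors so that a fraction of $M$ monotone submodular objectives reach $\beta$ times the max-min optimum. We determine the best guarantee of this kind when the interference graph is perfect, a case in which a single linear objective can be optimized exactly. Fix $M$ and a bound $\chi\ge2$ on the chromatic number, and assume $\mathrm P\ne\mathrm{NP}$. The number of objectives that can be guaranteed in polynomial time is exactly $\lceil M/\chi\rceil$ for $0<\beta\le1/\chi$, and zero for $\beta>1/\chi$. In particular, the optimal ratio for one monotone submodular objective is $1/\chi$, and it is $1/2$ on bipartite graphs. We also characterize the optimal guarantee for sequences of up to $\chi$ pings. All the lower bounds come from one construction: given $\chi$ coverage functions on a partial order of height at most $\chi$, it is NP-hard to tell whether one antichain satisfies all of them completely or every antichain leaves all but one of them nearly at zero.**

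## I. Introduction

Sensors that interfere cannot be operated together, so a valid selection is a stable set of an interference graph. Powers et al. [1] study how to choose such a set when the goal is to maximize the worst of $M$ submodular objectives. Their algorithm MatSat, which builds on Saturate [2], brings a fraction

$$\gamma\ge\frac{\alpha-\beta}{1-\beta}\tag{1}$$

of the objectives to $\beta$ times the optimum. Here $\alpha$ is the approximation ratio available for a single submodular objective. They write the constraint as an intersection of $k$ matroids [3] and take the greedy ratio $\alpha=1/(k+1)$ [4]. Recent work roughly doubles this ratio for large $k$ [5]. However, $k$ can be as large as the number of sensors minus one, even when the interference graph is a star.

For arbitrary graphs, little can be expected, because large stable sets are hard to find. Powers et al. observe that this obstacle disappears for perfect graphs, where a stable set of maximum weight can be found in polynomial time [6]. Their own nine-buoy grid is bipartite, and hence perfect. This suggests that a much better guarantee might hold for perfect graphs. Indeed, Chekuri and Quanrud [7] obtain a constant $\alpha$ on the subclass of chordal graphs.

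We show that, on perfect graphs with a fixed number $\chi$ of colors, no polynomial-time algorithm has a better guarantee than choosing the best color class, unless $\mathrm P=\mathrm{NP}$. That simple rule achieves $\gamma=1/\chi$ for every $\beta\le1/\chi$. It is therefore exactly as far as (1) can be improved on this class.

The earlier tight bound that we know for fixed $\chi$ concerns disjoint cliques. There, a ratio above $1-(1-1/\chi)^\chi$ needs exponentially many value queries [8]. That bound is $3/4$ at $\chi=2$ and never falls below $1-1/e$, whereas ours is $1/\chi$. Nearly logarithmic lower bounds are known, under stronger complexity assumptions, for submodular maximization over walks and perfect matchings [9], [10]. They derive from group Steiner tree and do not determine the ratio for a fixed number of colors.

Section II gives the background. Section III states the selection problem and the color-class rule. Section IV contains the main construction, and Section V derives the optimal guarantees and compares them with (1).

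## II. Submodularity and Perfect Interference Graphs

Let $V$ be the set of sensors, and write $f(A\mid B)=f(A\cup B)-f(B)$. All objectives are monotone and submodular, satisfy $f(\emptyset)=0$, and can be evaluated in polynomial time. Our lower bounds use explicitly given *coverage functions*: each sensor detects a set of weighted targets, and $f(S)$ is the total weight detected by $S$.

The *interference graph* $H$ joins two sensors when they cannot operate together. It is the complement of the independence graph of [1]. A set of sensors is *admissible* if it is stable in $H$.

A graph is *perfect* if the chromatic number equals the clique number in every induced subgraph. We use two standard results.

1) Perfection is preserved by taking the complement and by replacing a vertex with a clique [11].
2) In a perfect graph, one can find an optimal coloring and solve linear programs over the stable set polytope in polynomial time [6].

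The *comparability graph* of a partial order joins every comparable pair. It is perfect, its stable sets are the antichains, and its chromatic number is the *height*, the number of elements in a longest chain.

Our reduction starts from *label cover*. An instance is a bipartite multigraph with edge set $E$, a left alphabet $\Sigma$, a right alphabet $\Gamma$, and a map $\pi_e:\Sigma\to\Gamma$ for each edge. A labeling satisfies $e$ if $\pi_e$ sends the label of its left endpoint to the label of its right endpoint. The PCP theorem and parallel repetition give the following statement [12], [13].

*For every $\eta>0$ there are finite alphabets $\Sigma,\Gamma$ and a polynomial-time reduction from 3-SAT to label cover over these alphabets. If the formula is satisfiable, some labeling satisfies every edge. Otherwise, no labeling satisfies more than an $\eta$ fraction of the edges.*

Finally, $\mu_p$ denotes the law of a random subset that contains each element independently with probability $p$. If a family $\mathcal D$ is closed under taking subsets and $X$ has independent coordinates, then raising the inclusion probabilities cannot increase $\Pr[X\in\mathcal D]$. We also use $(1-x)^n\le1/(nx)$ for $0<x\le1$.

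## III. Application to Ping Sequence Optimization

Given objectives $f_1,\dots,f_M$, the robust optimum for one ping is

$$\mathrm{OPT}=\max_{S\text{ admissible}}\ \min_i f_i(S).\tag{2}$$

Fix a rational $\beta\in(0,1]$. A set $S$ *serves* objective $i$ if $f_i(S)\ge\beta\,\mathrm{OPT}$. We also allow an algorithm to use $h$ pings, meaning that it outputs $h$ admissible sets and is credited with their union. It is still compared with the one-ping optimum (2). The setting of (1) is $h=1$.

In the sonar application of [1], objective $i$ is the probability of detecting target $i$:

$$f_i(S)=1-\prod_{v\in S}(1-P_{i,v}).\tag{3}$$

A coverage function of total weight one is a weighted average of such objectives with $P_{i,v}\in\{0,1\}$.

Algorithm 1 is the elementary rule of trying color classes. It runs in polynomial time for fixed $\chi$.

**Algorithm 1** BestColors $(H,f_1,\dots,f_M,h,\beta)$

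1: Partition $V$ into admissible sets $A_1,\dots,A_\chi$
2: For each $J\subseteq[\chi]$ with $|J|=h$, let $A_J=\bigcup_{j\in J}A_j$
3: Choose $J$ to maximize the number of $i$ with $f_i(A_J)\ge\beta f_i(V)$
4: **return** $(A_j)_{j\in J}$

Its guarantee will turn out to be

$$N(\chi,h,M,\beta)=\min_{w^1,\dots,w^M}\ \max_{|J|=h}\ \Big|\Big\{i:\sum_{j\in J}w^i_j\ge\beta\Big\}\Big|,\tag{4}$$

where each $w^i$ ranges over the probability vectors on $[\chi]$. For one ping,

$$N(\chi,1,M,\beta)=\begin{cases}\lceil M/\chi\rceil,&0<\beta\le1/\chi,\\ 0,&\beta>1/\chi.\end{cases}\tag{5}$$

For the first case, every probability vector has an entry of at least $1/\chi$, so some coordinate works for $\lceil M/\chi\rceil$ of the vectors. Evenly distributed unit vectors attain this number. Uniform vectors give the second case.

## IV. A Layered Interference Pattern

We now construct instances in which one admissible set may satisfy every objective, yet finding a set that does appreciably more than a single color class is NP-hard.

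**Theorem 1.** *Fix an integer $\chi\ge2$ and $\varepsilon\in(0,1)$. The input is a partial order, a partition of it into $\chi$ antichains, and coverage functions $F_1,\dots,F_\chi$ of total weight one each. It is NP-hard to distinguish the following cases.*

- *Yes: some antichain $S$ has $F_j(S)=1$ for every $j$.*
- *No: every antichain $S$ has $F_j(S)>\varepsilon$ for at most one $j$.*

The construction uses the layering idea of Dinur, Guruswami, Khot and Regev [14] and the biased long code of Dinur and Safra [15]. Svensson [16] used layered long codes for deletion problems in acyclic graphs, assuming the Unique Games Conjecture.

The difficulty here is transitivity. If we simply joined inconsistent labels, a wrong label in a middle layer would make two correct labels comparable. We avoid this by making every arc a logical implication between sets of labels. To ensure that enough arcs remain, each layer has its own bias, and each pair of consecutive layers has its own label cover instance.

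### A. Parameters

Choose $\delta\le\varepsilon/2$ with $1/\delta$ a positive integer. Put $T=2/\delta^2$, $t_i=T^{i-1}$ and $t=t_\chi$. Start with $p_\chi=1/2$. For $j=\chi,\chi-1,\dots,2$, perform these steps in order.

1) Set
$$q_j=\frac{p_j}{4t},\qquad r_j=\Big\lceil\frac{16}{\delta q_j}\Big\rceil,\qquad\eta_j=\frac{\delta}{4r_j}.$$
2) Reduce the given 3-SAT formula to a label cover instance $\Psi_j$ with soundness $\eta_j$, edge set $E_j$, and alphabets $\Sigma_j,\Gamma_j$.
3) Set
$$D_{j-1}=\prod_{m\ge j}|\Sigma_m|,\qquad p_{j-1}=\min_{m\ge j}\frac{\delta^2q_m}{8r_mD_{j-1}^2}.\tag{6}$$

All numerical parameters and alphabets depend only on $\chi$ and $\varepsilon$.

### B. Sensors, Targets and Interference

A *thread* is a tuple $e=(e_2,\dots,e_\chi)\in E_2\times\dots\times E_\chi$. Its *site* in layer $i$, written $u_i(e)$, lists the right endpoint of $e_m$ for $m\le i$ and the left endpoint of $e_m$ for $m>i$. The label set for a site of layer $i$ is

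$$\Omega_i=\prod_{2\le m\le i}\Gamma_m\times\prod_{m>i}\Sigma_m.$$

For $i<j$, the map $\pi^e_{ij}:\Omega_i\to\Omega_j$ applies $\pi_{e_m}$ in the coordinates $i<m\le j$ and leaves the others unchanged. Every label has at most $D_i$ preimages. This bound does not involve $\Psi_2,\dots,\Psi_i$, which is why $p_i$ can be chosen before those instances.

For a tuple $\mathbf e=(e^1,\dots,e^n)$ of threads, let $u_i(\mathbf e)$ be the tuple of their sites in layer $i$. Define $\pi^{\mathbf e}_{ij}:[n]\times\Omega_i\to[n]\times\Omega_j$ by

$$\pi^{\mathbf e}_{ij}(s,\omega)=\big(s,\pi^{e^s}_{ij}(\omega)\big).$$

A *station* of layer $i$ is a tuple $U=u_i(\mathbf e)$ with $n=t_i$. A random station is obtained from independent uniform threads.

For $i<j$, a station of layer $j$ splits into $t_j/t_i$ consecutive *blocks* of $t_i$ sites, numbered from zero. The restriction of $Z\subseteq[t_j]\times\Omega_j$ to block $b$ is

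$$Z|_b=\{(s,\omega)\in[t_i]\times\Omega_j:(bt_i+s,\omega)\in Z\}.$$

*Targets.* The targets of layer $i$ are the pairs $(U,B)$, where $U$ is a station of that layer and $B\subseteq[t_i]\times\Omega_i$. The weight of a target is its probability when $U$ is a random station and, independently, $B\sim\mu_{p_i}$. The function $F_i$ is the detected weight in layer $i$.

*Sensors.* For each target $(U,B)$ of layer $i$ and each $a\in\Omega_i^{t_i}$, there is a sensor $x=(U,B,a)$, which detects that target alone. We call $a_1$ its *first label*. Define

$$\mathrm{low}(x)=B\setminus\{(s,a_s):s\in[t_i]\},\qquad\mathrm{up}(x)=B\cup\{(1,a_1)\}.$$

*Interference.* Let $x=(U,B,a)$ lie in layer $i$, and let $x'=(U',B',a')$ lie in layer $j>i$. Draw an arc $x\to x'$ if there are a tuple $\mathbf e$ of $t_i$ threads and a block $b$ such that

$$U=u_i(\mathbf e),\qquad\text{block $b$ of $U'$ is }u_j(\mathbf e),\qquad\pi^{\mathbf e}_{ij}(\mathrm{up}(x))\subseteq\mathrm{low}(x')|_b.\tag{7}$$

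The partial order is the transitive closure of these arcs. Arcs strictly increase the layer, so the $\chi$ layers are antichains. The construction takes polynomial time. The weights have a common denominator of polynomial magnitude, namely $(\prod_m|E_m|)^t$ times a constant.

### C. Satisfiable Formulas

**Lemma 1.** *If the formula is satisfiable, some antichain detects every target.*

***Proof*** Fix a satisfying labeling of each $\Psi_m$. These give every site a *true label*, and $\pi^e_{ij}$ sends the true label of $u_i(e)$ to that of $u_j(e)$. At a station, call the pair $(s,\omega)$ true if $\omega$ is the true label of its $s$th site.

For each target $(U,B)$, select the sensor whose tuple $a$ consists of the true labels. For a selected sensor $x$, the set $\mathrm{up}(x)$ contains a true pair and $\mathrm{low}(x)$ contains none.

Now consider any arc $x\to x'$. If $\mathrm{up}(x)$ contains a true pair, then so does $\mathrm{low}(x')$ by (7), and hence so does $\mathrm{up}(x')$. By induction, every nonempty path from a selected sensor ends at a sensor whose low set contains a true pair. That sensor is not selected. ∎

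### D. Unsatisfiable Formulas

Let $S$ be an antichain with $F_i(S)>\varepsilon$ and $F_j(S)>\varepsilon$ for some $i<j$. We will find a labeling that satisfies more than an $\eta_j$ fraction of $\Psi_j$. Abbreviate $p=p_i$, $q=q_j$, $r=r_j$ and $D=D_i$. Note that $(1-q)^r\le\delta/16$.

For every target detected by $S$, fix one sensor of $S$ that detects it. Call a station $U$ of layer $\ell$ *active* if $(U,B)$ is detected with probability at least $\delta$ over $B\sim\mu_{p_\ell}$. Since $F_\ell(S)\le\Pr[U\text{ active}]+\delta$, a random station is active with probability at least $\delta$ in each of the layers $i$ and $j$.

Call a $t_i$-tuple of sites of layer $j$ *exposed* if it is a block of some active station.

**Lemma 2.** *For a uniform tuple $\mathbf e$ of $t_i$ threads, with probability at least $\delta/2$, the station $u_i(\mathbf e)$ is active and $u_j(\mathbf e)$ is exposed.*

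***Proof*** Let $\rho$ be the probability that $u_j(\mathbf e)$ is exposed. A random station of layer $j$ consists of at least $T$ independent blocks with this law. If it is active, all of its blocks are exposed. Thus $\rho^T\ge\delta$. Since $(1-\delta/2)^T\le e^{-1/\delta}<\delta$, we have $\rho\ge1-\delta/2$. The station $u_i(\mathbf e)$ is active with probability at least $\delta$, and the claim follows. ∎

For each exposed $W$, fix an active station $U'$ and a block $b$ of $U'$ equal to $W$. Define

$$\mathcal D_W=\{X\subseteq[t_i]\times\Omega_j:\ X\subseteq\mathrm{low}(x')|_b\text{ for some }x'\in S\text{ at station }U'\}.$$

This family is closed under taking subsets. Call $\omega\in\Omega_j$ *critical* for $W$ if

$$\Pr_{Y\sim\mu_q}\big[Y\cup\{(1,\omega)\}\in\mathcal D_W\big]\le\delta/4.$$

**Lemma 3.** *If $W$ is exposed, then $\mu_{2q}(\mathcal D_W)\ge\delta/2$, and fewer than $r$ labels are critical for $W$.*

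***Proof*** Draw $B'\sim\mu_{p_j}$, and keep each of its elements independently with probability $1/(2t)$. The resulting set $Z$ has law $\mu_{2q}$.

With probability at least $\delta$, the target $(U',B')$ is detected. Condition on such a $B'$, and let $x'=(U',B',a')$ be its fixed sensor. There are at most $t$ pairs $(s,a'_s)$, so with probability at least $1/2$ none of them lies in $Z$. In that case $Z\subseteq\mathrm{low}(x')$, and so $Z|_b\in\mathcal D_W$. This proves the first claim.

Next, let $Y,Y'\sim\mu_q$ be independent. The first claim gives $\Pr[Y\cup Y'\in\mathcal D_W]\ge\delta/2$. Suppose that $r$ labels are critical. Except with probability $\delta/16$, the set $Y'$ contains $(1,\omega)$ for one of them. Given any such $Y'$, the union lies in $\mathcal D_W$ with probability at most $\delta/4$. The total is at most $5\delta/16<\delta/2$, a contradiction. ∎

For an active station $U$ of layer $i$, let $\nu_U(\omega)$ be the probability, over $B\sim\mu_p$, that $(U,B)$ is detected and its fixed sensor has first label $\omega$. The total mass of $\nu_U$ is at least $\delta$. Fix a label $\omega_U$ that maximizes $\nu_U$.

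**Lemma 4.** *If $U=u_i(\mathbf e)$ is active and $W=u_j(\mathbf e)$ is exposed, then $\pi^{e^1}_{ij}(\omega_U)$ is critical for $W$.*

***Proof*** Put $L=8rD/\delta^2$ and $\tau=\delta/(2rD)$. Draw independent sets $B_1,\dots,B_L\sim\mu_p$, and let

$$X=\pi^{\mathbf e}_{ij}(B_1\cup\dots\cup B_L).$$

Distinct pairs have disjoint preimages, so $X$ has independent coordinates. Each is present with probability at most $LDp$, which is at most $q$ by (6).

Say that trial $\ell$ *produces* $\omega\in\Omega_j$ if $(U,B_\ell)$ is detected and $\pi^{e^1}_{ij}$ sends the first label of its fixed sensor $x$ to $\omega$. In that event,

$$X\cup\{(1,\omega)\}\notin\mathcal D_W.\tag{8}$$

Indeed, this set contains $\pi^{\mathbf e}_{ij}(\mathrm{up}(x))$. If it belonged to $\mathcal D_W$, then (7) would give an arc between two members of $S$.

We first show that $\nu_U(\omega_U)\ge\tau$. Suppose otherwise. Then the preimage of any set of fewer than $r$ labels has $\nu_U$-mass at most $rD\tau=\delta/2$. Until $r$ distinct labels have been produced, each trial therefore produces a new one with probability at least $\delta/2$. If the trials were continued indefinitely, the expected time to obtain $r$ labels would be at most $2r/\delta$. By Markov's inequality, $L$ trials fail to obtain them with probability at most $\delta/4$.

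Draw an independent $Y'\sim\mu_q$. When $r$ distinct labels have been produced, $Y'$ contains $(1,\omega)$ for one of them except with probability $\delta/16$. By (8),

$$\Pr[X\cup Y'\in\mathcal D_W]\le\delta/4+\delta/16<\delta/2.$$

But $X\cup Y'$ has independent coordinates, each present with probability at most $2q$. This contradicts Lemma 3.

Thus $\nu_U(\omega_U)\ge\tau$. Some trial then produces $\omega=\pi^{e^1}_{ij}(\omega_U)$, except with probability $(1-\tau)^L\le1/(\tau L)=\delta/4$. By (8),

$$\Pr\big[X\cup\{(1,\omega)\}\in\mathcal D_W\big]\le\delta/4.$$

Replacing $X$ by $Y\sim\mu_q$ cannot increase this probability, so $\omega$ is critical. ∎

***Proof of Theorem 1*** Lemma 1 shows that satisfiable formulas give the Yes case. Suppose the No case fails, and take $S$, $i$ and $j$ as above.

Fix every edge in $\mathbf e$ except $e^1_j\in E_j$, in such a way that the event of Lemma 2 still has probability at least $\delta/2$. Now $U=u_i(\mathbf e)$ depends only on the left endpoint of $e^1_j$, and $W=u_j(\mathbf e)$ depends only on its right endpoint. Label $\Psi_j$ as follows.

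- A left vertex whose station $U$ is active receives the $\Sigma_j$-coordinate of $\omega_U$.
- A right vertex whose tuple $W$ is exposed and has a critical label receives the $\Gamma_j$-coordinate of a uniformly random critical label.
- All other vertices receive arbitrary labels.

By Lemmas 3 and 4, an edge with $U$ active and $W$ exposed is satisfied with probability at least $1/r$. Some labeling therefore satisfies at least a fraction $\delta/(2r)>\eta_j$ of the edges. Hence the formula is satisfiable. ∎

## V. Optimal Guarantees

### A. Submodular Objectives

In the No case of Theorem 1, each ping is worth essentially one color class. This determines the optimal guarantee for every choice of the parameters.

**Theorem 2.** *Fix integers $\chi\ge2$, $1\le h\le\chi$ and $M\ge1$, and a rational $\beta\in(0,1]$. On perfect interference graphs with chromatic number at most $\chi$, Algorithm 1 serves at least $N(\chi,h,M,\beta)$ objectives with $h$ pings. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm always serves more. This holds even for coverage functions on comparability graphs supplied with a $\chi$-coloring.*

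***Proof*** Write $N$ for the value in (4), and $w(J)=\sum_{j\in J}w_j$. For the algorithm, set

$$w^i_j=f_i(A_j\mid A_1\cup\dots\cup A_{j-1})/f_i(V),$$

taking any probability vector when $f_i(V)=0$. Submodularity gives $f_i(A_J)\ge w^i(J)f_i(V)$. By (4), the chosen $J$ has $f_i(A_J)\ge\beta f_i(V)\ge\beta\,\mathrm{OPT}$ for at least $N$ objectives.

For the lower bound, take vectors $w^i$ that attain (4). We may assume they are rational, because a small perturbation preserves the finitely many strict inequalities $w^i(J)<\beta$. Choose $\varepsilon>0$ so that each of these inequalities strengthens to $w^i(J)+h\varepsilon<\beta$. Apply Theorem 1, and define the coverage functions

$$f_i=\sum_jw^i_jF_j.$$

In the Yes case, $\mathrm{OPT}=1$. An algorithm that always serves more than $N$ objectives then brings more than $N$ of the $f_i$ to $\beta$.

In the No case, let $S$ be any union of $h$ antichains. By subadditivity, there is a set $J$ of $h$ indices outside which $F_j(S)\le h\varepsilon$. Hence $f_i(S)\le w^i(J)+h\varepsilon$ for every $i$, and at most $N$ objectives reach $\beta$. Evaluating the output distinguishes the two cases. ∎

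Three special cases are worth stating, each under the assumption $\mathrm P\ne\mathrm{NP}$.

1) *One objective.* With $M=h=1$, the optimal ratio for monotone submodular maximization over stable sets of $\chi$-colorable perfect graphs is $1/\chi$. No constant ratio holds for all perfect graphs.
2) *Two objectives.* With $M=\chi=2$ and $h=1$, problem (2) has no constant-factor approximation on bipartite graphs. Under one matroid constraint, in contrast, any fixed number of objectives admits a randomized $(1-1/e-\varepsilon)$-approximation [17].
3) *Ping sequences.* With $M=\chi$ and $h=\chi-1$, unit vectors give $N\le\chi-1$. To guarantee every objective a constant share of what one optimal ping provides, a full round of $\chi$ pings is necessary.

### B. Detection Objectives

For the particular objectives (3), the limit $\gamma\le1/\chi$ persists, but values of $\beta$ above $1/\chi$ become attainable.

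**Theorem 3.** *Fix $\chi\ge2$ and a rational $\beta\in(0,1)$, and let $m=\lfloor(\chi-1)/(1-\beta)\rfloor+1$. Consider objectives (3) with rational probabilities, with $M$ part of the input, on perfect interference graphs with chromatic number at most $\chi$. One ping serving at least a fraction $1/m$ of the targets can be found in polynomial time. Unless $\mathrm P=\mathrm{NP}$, no constant fraction greater than $1/\chi$ can be guaranteed in polynomial time. For $\beta\le1/\chi$, the optimal fraction is then exactly $1/\chi$.*

***Proof*** For the lower bound, take the instance of Theorem 1. Replace each target by a number of copies proportional to its weight, using the common denominator. Make each copy an objective with $P_{i,v}\in\{0,1\}$. In the Yes case, $\mathrm{OPT}=1$. In the No case, at most a fraction $1/\chi+\varepsilon$ of the objectives can be nonzero.

For the algorithm, set aside every target that has $P_{i,v}=1$ for some $v$. For the others, put $\lambda_{i,v}=-\ln(1-P_{i,v})$. Then $f_i(S)=\phi(\lambda_i(S))$, where $\lambda_i(S)=\sum_{v\in S}\lambda_{i,v}$ and $\phi(z)=1-e^{-z}$. Let $s=m-\chi+1$, so that $s\ge1$ and $s/m>\beta$.

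If no target remains, take $x=0$. Otherwise $\mathrm{OPT}=\phi(z^*)$ for a finite $z^*$. Compute rational weights $\tilde\lambda$ with $(\beta m/s)\lambda\le\tilde\lambda\le\lambda$, and let $x$ maximize $\min_i\tilde\lambda_i\cdot x$ over the stable set polytope. Comparison with an optimal set gives $\lambda_i\cdot x\ge(\beta m/s)z^*$ for every remaining target.

Put $d_v=\max\{1,\lceil sx_v\rceil\}$. Each integer $d_v-1$ is either zero or less than $sx_v$. Every clique $K$ has $\sum_{v\in K}x_v\le1$ and $|K|\le\chi$, so

$$\sum_{v\in K}d_v\le(s-1)+\chi=m.$$

Replace each $v$ by a clique of size $d_v$, and color the resulting perfect graph with $m$ colors. This gives $m$ admissible sets, with $v$ in $d_v$ of them.

For each remaining target, the average of $\lambda_i$ over these sets is at least $(s/m)\lambda_i\cdot x\ge\beta z^*$. One of the sets therefore has value at least $\phi(\beta z^*)\ge\beta\,\mathrm{OPT}$, by concavity. Each target that was set aside is also served by one of the sets, since every $d_v\ge1$.

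Thus each target is served by whichever of the $m$ sets it values most. Return the set that is best for the largest number of targets. The final claim of the theorem follows from the lower bound, Theorem 2 and (5). ∎

### C. Comparison with MatSat

Table I compares the guarantees for general monotone submodular objectives on bipartite interference graphs. The first row uses the four matroids of the nine-buoy grid in [1]. The second uses the best value of $\alpha$ that is possible for the whole class.

| Guaranteed fraction $\gamma$ | $\beta=0.1$ | $\beta=0.25$ | $\beta=0.5$ | $\beta>0.5$ |
|---|---|---|---|---|
| Bound (1), $\alpha=1/5$ | $1/9$ | 0 | 0 | 0 |
| Bound (1), $\alpha=1/2$ | $4/9$ | $1/3$ | 0 | 0 |
| Algorithm 1 | $1/2$ | $1/2$ | $1/2$ | 0 |
| Limit if $\mathrm P\ne\mathrm{NP}$ | $1/2$ | $1/2$ | $1/2$ | 0 |

TABLE I: Worst-case guarantees for one ping, valid for all $M$.

The optimal selection $\{b,d,f,h\}$ reported for that grid in [1] is itself one of its two color classes.

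## VI. Conclusion

Assuming $\mathrm P\ne\mathrm{NP}$, we have determined how far the fractional guarantee of MatSat can be improved on perfect interference graphs with a fixed number $\chi$ of colors. One ping can bring a fraction $1/\chi$ of the monotone submodular objectives to $1/\chi$ of the optimum. Neither number can be raised, even if the other is lowered to an arbitrarily small positive constant.

The hard instances are not geometric, so better guarantees may hold for physical buoy layouts. For the detection objectives (3) with $1/\chi<\beta<1$, Theorem 3 places the optimal fraction between $1/m$ and $1/\chi$, and we leave its exact value open.

## References

[1] T. Powers, J. Bilmes, D.W. Krout, and L. Atlas, "Constrained robust submodular sensor selection with applications to multistatic sonar arrays," in *Proc. International Conference on Information Fusion*, 2016.

[2] A. Krause, H.B. McMahan, C. Guestrin, and A. Gupta, "Robust submodular observation selection," *Journal of Machine Learning Research*, vol. 9, pp. 2761–2801, 2008.

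[3] K. Kashiwabara, Y. Okamoto, and T. Uno, "Matroid representation of clique complexes," *Discrete Applied Mathematics*, vol. 155, no. 15, pp. 1910–1929, 2007.

[4] M.L. Fisher, G.L. Nemhauser, and L.A. Wolsey, "An analysis of approximations for maximizing submodular set functions II," *Mathematical Programming Studies*, vol. 8, pp. 73–87, 1978.

[5] N. Singer and T. Thiery, "Submodular maximization over many matroids via ordered local search," arXiv:2607.00843, 2026.

[6] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988.

[7] C. Chekuri and K. Quanrud, "Independent sets in elimination graphs with a submodular objective," arXiv:2307.02022, 2023.

[8] V. Mirrokni, M. Schapira, and J. Vondrák, "Tight information-theoretic lower bounds for welfare maximization in combinatorial auctions," in *Proc. ACM EC*, 2008.

[9] C. Chekuri and M. Pál, "A recursive greedy algorithm for walks in directed graphs," in *Proc. IEEE FOCS*, 2005.

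[10] C. Chekuri, L. Rohwedder, N. Singer, J. Vondrák, and R. Zenklusen, "Submodular maximization over bipartite perfect matchings and matroid intersection bases," arXiv:2609.21696, 2026.

[11] L. Lovász, "Normal hypergraphs and the perfect graph conjecture," *Discrete Mathematics*, vol. 2, pp. 253–267, 1972.

[12] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy, "Proof verification and the hardness of approximation problems," *Journal of the ACM*, vol. 45, no. 3, pp. 501–555, 1998.

[13] R. Raz, "A parallel repetition theorem," *SIAM Journal on Computing*, vol. 27, no. 3, pp. 763–803, 1998.

[14] I. Dinur, V. Guruswami, S. Khot, and O. Regev, "A new multilayered PCP and the hardness of hypergraph vertex cover," *SIAM Journal on Computing*, vol. 34, no. 5, pp. 1129–1146, 2005.

[15] I. Dinur and S. Safra, "On the hardness of approximating minimum vertex cover," *Annals of Mathematics*, vol. 162, no. 1, pp. 439–485, 2005.

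[16] O. Svensson, "Hardness of vertex deletion and project scheduling," *Theory of Computing*, vol. 9, pp. 759–781, 2013.

[17] C. Chekuri, J. Vondrák, and R. Zenklusen, "Dependent randomized rounding via exchange properties of combinatorial structures," in *Proc. IEEE FOCS*, 2010.
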